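\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
Effect of the damping constant on strong convergence for a second order
evolution equation with convex potential
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract:} If $K>3$ and $\Phi$ is a smooth convex function
attaining its minimum on a Hilbert space, the solutions of
\[
x''(t)+\frac{K}{t}x'(t)+\nabla\Phi(x(t))=0
\]
converge weakly. We ask whether the choice of $K$ can decide between weak and
strong convergence. For the family of all solutions it cannot: they all
converge strongly if and only if all orbits of the gradient flow of $\Phi$ do.
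This equivalence fails at $K=3$, where an even potential gives a
counterexample. For fixed initial data the choice of $K$ matters: a subset of
$[3,+\infty[$ occurs as the set of constants giving strong convergence if and
only if its trace on $]3,+\infty[$ is relatively closed.\medskip

\noindent\textbf{Keywords:} vanishing damping, convex potential, energy
function, strong convergence, gradient flow, asymptotic equivalence.

\section{Introduction and statement of the results}

Throughout this note, $\HH$ is a real Hilbert space and $\Phi:\HH\to\R$ is a
convex differentiable function whose gradient is Lipschitz on bounded sets. We
suppose that $\arg\min\Phi\neq\emptyset$ and normalize $\min\Phi=0$. Given
$t_0>0$, we consider on $[t_0,+\infty[$ the equation
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))=0, \label{eq}
\end{equation}
with the damping $\gamma(t)=K/t$ of Su, Boyd and Cand\`es \cite{SBC}, and its
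energy
\[
W(t)=\tfrac12\|x'(t)\|^2+\Phi(x(t)).
\]
Since $W'=-\gamma\|x'\|^2$, Cauchy data at any time determine a unique solution
on the whole of $[t_0,+\infty[$. Our starting point is the following result of
\cite{ACPR,May}.

\begin{theorem}[Attouch, Chbani, Peypouquet and Redont; May]\label{old}
If $K>3$, each solution of \eqref{eq} tends weakly to a minimizer of $\Phi$,
and its energy satisfies $\int_{t_0}^{+\infty}tW(t)\,dt<+\infty$ and
$t^2W(t)\to0$.
\end{theorem}

May \cite{May} ends by asking what happens at $K=3$ and how $K$ affects the
decay of $W$. Convergence at $K=3$ has since been obtained by Jang and Ryu
\cite{JR} (see \cite{BFN} for the algorithm in Hilbert spaces), and Morteza
\cite{Mo} has shown that it can fail in $\R^2$ for every $K\in\,]0,3[$. We ask
how $K$ affects the other conclusion of Theorem \ref{old}: \emph{can a change
of $K$ turn weak convergence into strong convergence?}

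For $K>3$, strong convergence is known under additional hypotheses, for
instance when $\Phi$ is even or $\arg\min\Phi$ has an interior point
\cite{ACPR}. Each of these results has its own proof, and each parallels a
classical result for the gradient flow
\begin{equation}
Y'(s)+\nabla\Phi(Y(s))=0,\qquad s\geq0, \label{gf}
\end{equation}
whose solutions we call \emph{orbits}. Orbits converge weakly, and strongly if
$\Phi$ is even \cite{Br}, but Baillon \cite{Ba} showed that convexity alone
does not give strong convergence. Our first theorem explains the parallel,
with no additional hypothesis on $\Phi$.

\begin{theorem}\label{A}
Let $K>3$ and $\varepsilon>0$. For every solution $x$ of \eqref{eq} there is
an orbit $Y$ such that
\begin{equation}
\limsup_{t\to+\infty}\|x(t)-Y(t^2)\|\leq\varepsilon. \label{sh}
\end{equation}
Conversely, for every orbit $Y$ there is a solution $x$ with $x'(t_0)=0$
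satisfying \eqref{sh}. Consequently, the following properties of $\Phi$ are
equivalent:
\begin{enumerate}
\item[i)] all orbits of \eqref{gf} converge strongly;
\item[ii)] for every $K>3$, all solutions of \eqref{eq} converge strongly;
\item[iii)] for some $K>3$, all solutions of \eqref{eq} with $x'(t_0)=0$
converge strongly.
\end{enumerate}
\end{theorem}

The value $K=3$ cannot be included in ii).

\begin{theorem}\label{B}
There is an even convex function $\Phi$ on $L^2(\R)$, with Lipschitz gradient,
for which \eqref{eq} with $K=3$ has a solution such that
$x(t)\rightharpoonup0$ and $\|x(t)\|\to1$. For this function, all orbits and
all solutions with $K>3$ converge strongly.
\end{theorem}

For a single initial condition the answer is different. Let
$S(\Phi,x_0,v_0)$ be the set of $K\geq3$ for which the solution with
$x(t_0)=x_0$ and $x'(t_0)=v_0$ converges strongly. We determine exactly which
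sets arise in this way.

\begin{theorem}\label{C}
\emph{(a)} The map $(K,x_0,v_0)\mapsto x$ is continuous from
$]3,+\infty[\,\times\HH\times\HH$ into $L^\infty([t_0,+\infty[,\HH)$. In
particular, the weak limit of $x$ is a norm-continuous function of
$(K,x_0,v_0)$, and $S(\Phi,x_0,v_0)\setminus\{3\}$ is closed in
$]3,+\infty[$.

\emph{(b)} Let $S\subset[3,+\infty[$ be such that $S\setminus\{3\}$ is closed
in $]3,+\infty[$. Then $S=S(\Phi,x_0,v_0)$ for some data $x_0,v_0$ and some
convex function $\Phi$ on a separable Hilbert space, with Lipschitz gradient
and $\arg\min\Phi\neq\emptyset$.
\end{theorem}

Thus strong convergence may hold for no $K\geq3$, for $K=3$ only, for $K=4$
only, or exactly on a Cantor set. It never holds exactly for $4<K<5$.

\begin{remark}
Equivalences like that of Theorem \ref{A} are known between first order
evolutions and their discretizations; see Passty \cite{Pa} and G\"uler
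\cite{Gu}. We borrow from this theory the idea of following a curve by orbits
started at late points of it, as in the almost-orbits of \cite{MK}. For second
order equations, the closest result we know is \cite{ABN}. There $\nabla\Phi$
is evaluated at an extrapolated point, which then moves exactly along a
rescaled orbit. This is not so for \eqref{eq}, where the errors have to be
controlled by the energy estimates of Theorem \ref{old}.
\end{remark}

\section{Proof of Theorem \ref{A}}

The argument applies to a wider class of dampings. Let $\gamma$ be continuous
and positive. Following Attouch and Cabot \cite{AC}, we suppose that
\[
q(t)=\int_t^{+\infty}\exp\Big(-\int_t^s\gamma(\tau)\,d\tau\Big)ds
\]
is finite, so that $q'=\gamma q-1$, and that
\begin{equation}
\limsup_{t\to+\infty}\gamma(t)q(t)<\frac32,\qquad
\theta(t):=\int_{t_0}^tq(s)\,ds\longrightarrow+\infty. \label{hyp}
\end{equation}
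These conditions hold whenever $t\gamma(t)\to K\in\,]3,+\infty[$, for then
$q(t)\sim t/(K-1)$. This covers all the dampings of \cite{May}. They also hold
for $\gamma(t)=K/t^\alpha$ with $K>0$ and $0\leq\alpha<1$, for then
$\gamma q\to1$. In particular the heavy ball with constant friction is
included.

By \eqref{hyp} we can fix $T_0\geq t_0$ and $c\in\,]0,\frac12]$ such that
\begin{equation}
2q'(t)\leq1-2c\qquad\text{for }t\geq T_0. \label{c}
\end{equation}
We prove the two approximation statements with $Y(\theta(t))$ in place of
$Y(t^2)$, and with $x'(T_0)=0$ in the converse. When $\gamma=K/t$, we have
$q=t/(K-1)$, and we may take $T_0=t_0$ and any positive
$c\leq\frac{K-3}{2(K-1)}$.

We first recall some properties of an orbit $Y$. If $x^*\in\arg\min\Phi$,
convexity gives $(\frac12\|Y-x^*\|^2)'\leq-\Phi(Y)$. Hence $\|Y-x^*\|$ is
nonincreasing and $\Phi(Y)$ is integrable. Since $(\Phi(Y))'=-\|Y'\|^2$, we
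get $s\Phi(Y(s))\to0$, and
$\|Y(\sigma)-Y(s)\|^2\leq(\sigma-s)\Phi(Y(s))$ for $\sigma\geq s$. Therefore
\begin{equation}
\lim_{s\to+\infty}\|Y(as+b)-Y(s)\|=0\qquad(a>0,\ b\in\R). \label{slow}
\end{equation}
In particular, the clocks $\theta(t)$ and $t^2$ are interchangeable in
\eqref{sh} when $\gamma=K/t$.

Our tool is the Lyapunov function of \cite{SBC,AC}, in which we replace the
fixed minimizer by a point moving along an orbit at an adjustable speed. Let
$x$ be a solution, $Y$ an orbit, $T\geq t_0$ and $a\geq0$. For $t\geq T$ set
\[
y(t)=Y\big(a(\theta(t)-\theta(T))\big),\quad u=x+qx',\quad
f=\Phi(x),\quad g=\Phi(y),
\]
\[
L=\tfrac12\|u-y\|^2+q^2f.
\]
We have $u'=-q\nabla\Phi(x)$ and $y'=-aq\nabla\Phi(y)$. When we differentiate
$L$, the two terms $q^2\langle\nabla\Phi(x),x'\rangle$ cancel, leaving
\[
L'=-q\langle\nabla\Phi(x),x-y\rangle+aq\langle\nabla\Phi(y),x-y\rangle
+aq^2\langle\nabla\Phi(y),x'\rangle+2qq'f.
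\]
By convexity,
$\langle\nabla\Phi(y),x-y\rangle\leq f-g\leq\langle\nabla\Phi(x),x-y\rangle$,
so
\begin{equation}
L'\leq(a-1)q(f-g)+2qq'f+aq^2\|\nabla\Phi(y)\|\,\|x'\|. \label{L}
\end{equation}
We shall combine this with the identities
\begin{equation}
(q^2W)'=2qq'f-q\|x'\|^2,\qquad
(q^2g)'=2qq'g-aq^3\|\nabla\Phi(y)\|^2. \label{id}
\end{equation}
A small speed $a$ estimates the solution in terms of the orbit, and a large
speed estimates the orbit in terms of the solution. The next two lemmas
express this by means of
\[
D(x,Y,T)=\|x(T)-Y(0)\|^2+q(T)^2\big(W(T)+\Phi(Y(0))\big)
+\int_0^{+\infty}\Phi(Y(s))\,ds.
\]

\begin{lemma}\label{l1}
For every solution $x$, every orbit $Y$ and every $T\geq T_0$,
\[
\sup_{t\geq T}\big\|x(t)-Y\big(c(\theta(t)-\theta(T))\big)\big\|
\leq\frac4c\sqrt{D(x,Y,T)}.
\]
Moreover, $\int_T^{+\infty}qW\,dt<+\infty$.
\end{lemma}

\begin{proof}
Take $a=c$. From \eqref{c}, \eqref{L} and Young's inequality,
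\[
L'\leq-cqf+qg+cq^3\|\nabla\Phi(y)\|^2+\frac c4q\|x'\|^2.
\]
Let $E=L+\frac c2q^2W+q^2g$. Using \eqref{id} and $2q'\leq1$, we obtain
\[
E'\leq-\frac c2qf-\frac c4q\|x'\|^2+2qg=-\frac c2qW+2qg.
\]
Now $\int_T^{+\infty}qg\,dt=\frac1c\int_0^{+\infty}\Phi(Y)\,ds$, and
\[
E(T)\leq\|x(T)-Y(0)\|^2+3q(T)^2W(T)+q(T)^2\Phi(Y(0)).
\]
As $2/c\geq3$, integration yields
\[
E(t)+\frac c2\int_T^tqW\,ds\leq\frac2cD(x,Y,T).
\]
Both claims follow, because
$\|x-y\|^2\leq2\|u-y\|^2+4q^2W\leq\frac8cE$.
\end{proof}

\begin{lemma}\label{l2}
Let $x$ be a solution and let $Y_T$ be the orbit with $Y_T(0)=x(T)$. Then
$D(x,Y_T,T)\to0$ as $T\to+\infty$.
\end{lemma}

\begin{proof}
We first check that $q^2W\to0$, by the argument of \cite{May}. On
$[T_0,+\infty[$ we have $(q^2W)'\leq qW$, which is integrable by Lemma
\ref{l1}. So $q^2W$ has a finite limit. If this limit were positive, $1/q$
would be integrable, which is impossible since $q'\leq\frac12$.

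Now take $T\geq T_0$, $Y=Y_T$ and $a=2$. Inequality \eqref{L} gives
\[
L'\leq2qf-qg+q^3\|\nabla\Phi(y)\|^2+q\|x'\|^2,
\]
and then \eqref{id} gives
\[
\big(L+\tfrac12q^2g\big)'\leq2qW-\tfrac12qg.
\]
The function $L+\frac12q^2g$ is nonnegative, and its value at $T$ is at most
$\frac32q(T)^2W(T)$. Since
$\int_T^{+\infty}qg\,dt=\frac12\int_0^{+\infty}\Phi(Y_T)\,ds$, we deduce
\[
\int_0^{+\infty}\Phi(Y_T)\,ds\leq6q(T)^2W(T)+8\int_T^{+\infty}qW\,dt.
\]
Thus $D(x,Y_T,T)\leq8q(T)^2W(T)+8\int_T^{+\infty}qW\,dt$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
Let $x$ be a solution. By Lemma \ref{l1} and \eqref{slow},
\[
\limsup_{t\to+\infty}\|x(t)-Y_T(\theta(t))\|\leq\frac4c\sqrt{D(x,Y_T,T)}.
\]
By Lemma \ref{l2}, the right side is less than $\varepsilon$ for $T$ large.

Conversely, let $Y$ be an orbit and let $x_\sigma$ be the solution with
$x_\sigma(T_0)=Y(\sigma)$ and $x_\sigma'(T_0)=0$. Then
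\[
D\big(x_\sigma,Y(\sigma+\cdot),T_0\big)
=2q(T_0)^2\Phi(Y(\sigma))+\int_\sigma^{+\infty}\Phi(Y)\,ds,
\]
which tends to $0$ as $\sigma\to+\infty$. Lemma \ref{l1} and \eqref{slow} give
$\limsup_{t\to+\infty}\|x_\sigma(t)-Y(\theta(t))\|\leq\varepsilon$ for
$\sigma$ large.

Finally, suppose that for every $\varepsilon>0$ a given curve is eventually
within $\varepsilon$ of some strongly convergent curve. Then it satisfies the
Cauchy criterion at $+\infty$. This proves i)$\Rightarrow$ii) and
iii)$\Rightarrow$i), while ii)$\Rightarrow$iii) is trivial.
\end{proof}

\section{Proof of Theorem \ref{B}}

From now on $\gamma(t)=K/t$. In the constructions we may take $t_0=1$, since
$t\mapsto x(t_0t)$ solves \eqref{eq} with the potential $t_0^2\Phi$.

\begin{proof}[Proof of Theorem \ref{B}]
We prescribe the solution, a bump travelling to infinity, and then fit a
potential to it. Let $\psi\in C^\infty(\R)$ have support in $[0,1]$ and norm
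$1$ in $\HH=L^2(\R)$. Put $A=\|\psi'\|^2$, and write $\psi_s$, $\psi'_s$ for
the translates $\psi(\cdot-s)$, $\psi'(\cdot-s)$. For a small
$\eta\in\,]0,1[$, define
\[
\rho(s)=\eta e^{-\eta s},\qquad X(s)=(1+\rho(s))\psi_s,
\]
\[
G(s)=-e^{-2\eta s}\big(X''(s)+2\eta X'(s)\big).
\]
The curve $x(t)=X(\eta^{-1}\log t)$, $t\geq1$, tends weakly to $0$, its norm
tends to $1$, and
\begin{equation}
x''(t)+\frac3tx'(t)+\eta^{-2}G(\eta^{-1}\log t)=0. \label{helix}
\end{equation}
Using $\langle\psi,\psi'\rangle=0$ and $\langle\psi,\psi''\rangle=-A$, we find
$\|X'\|^2=A(1+\rho)^2+\eta^2\rho^2$ and
\begin{align*}
\langle G,X'\rangle&=-\eta e^{-2\eta s}\big(2A+3A\rho+(A+\eta^2)\rho^2\big),\\
\langle G,X\rangle&=e^{-2\eta s}\big(A(1+\rho)^2+\eta^2\rho(1+\rho)\big).
\end{align*}
Hence the function
\[
F(s)=e^{-2\eta s}\Big(A+A\rho+\tfrac14(A+\eta^2)\rho^2\Big)
\]
satisfies $F'=\langle G,X'\rangle$, and
\[
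R(s):=\langle G(s),X(s)\rangle-F(s)
=e^{-2\eta s}(A+\eta^2)\Big(\rho+\tfrac34\rho^2\Big).
\]
For $s\geq0$ we therefore have, with $C$ depending only on $\psi$,
\begin{equation}
F(s)\geq Ae^{-2\eta s},\quad R(s)\geq A\eta e^{-3\eta s},\quad
\|G(s)\|+\|G'(s)\|\leq Ce^{-2\eta s}. \label{size}
\end{equation}
Set
\begin{align*}
\Delta_\pm(s,\sigma)&=F(\sigma)-F(s)-\langle G(s),\pm X(\sigma)-X(s)\rangle\\
&=F(\sigma)+R(s)\mp\langle G(s),X(\sigma)\rangle.
\end{align*}
We claim that, for $\eta$ small enough, there is $\kappa>0$ such that
\begin{equation}
\Delta_\pm(s,\sigma)\geq\kappa\|G(s)\mp G(\sigma)\|^2
\qquad\text{for all }s,\sigma\geq0. \label{cw}
\end{equation}

If $|\sigma-s|\geq1$, the supports of $G(s)$ and $X(\sigma)$ do not overlap.
Then
$\Delta_\pm=F(\sigma)+R(s)\geq A\eta(e^{-4\eta\sigma}+e^{-4\eta s})$, and
\eqref{cw} follows from \eqref{size}.

Suppose now that $\sigma=s+h$ with $|h|\leq1$. By translation invariance,
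$e^{2\eta s}\Delta_\pm(s,s+h)$ is a smooth function of the three variables
$(\eta,\rho(s),h)$. Its value at $\eta=\rho=0$ is
\[
d_\pm(h)=A\pm\langle\psi'',\psi_h\rangle=\tfrac12\|\psi'\mp\psi'_h\|^2.
\]
Since $0<\rho(s)\leq\eta$, it converges to $d_\pm$ in $C^2([-1,1])$ as
$\eta\to0$, uniformly in $s\geq0$. The function $\psi'$ is nonzero and has
compact support, so $d_->0$ everywhere and $d_+(h)>0$ for $h\neq0$. Moreover
$d_+''(0)=\|\psi''\|^2>0$. Also, $\Delta_+(s,s+h)$ and its first derivative in
$h$ vanish at $h=0$, because $F'=\langle G,X'\rangle$. We use Taylor's formula
for $\Delta_+$ near $h=0$, and uniform convergence otherwise. For $\eta$
small, this gives $\kappa_1>0$, independent of $s$ and $h$, such that
\[
\Delta_+(s,s+h)\geq\kappa_1e^{-2\eta s}h^2,\qquad
\Delta_-(s,s+h)\geq\kappa_1e^{-2\eta s}.
\]
Together with the bounds on $G'$ and $G$ in \eqref{size}, these inequalities
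prove \eqref{cw}.

The points $\pm X(s)$, $s\geq0$, are pairwise distinct. Assign to them the
values $F(s)$ and the gradients $\pm G(s)$. By \eqref{cw} and Lemma \ref{AM},
stated after this proof, these data are attained by a convex function $\Psi$
with Lipschitz gradient. The function
\[
\Phi(z)=\frac{\Psi(z)+\Psi(-z)-2\Psi(0)}{2\eta^2}
\]
is even and convex, has a Lipschitz gradient, and satisfies
$\min\Phi=\Phi(0)=0$ and $\nabla\Phi(X(s))=\eta^{-2}G(s)$. By \eqref{helix},
$x$ solves \eqref{eq} with $K=3$.

Since $\Phi$ is even, all its orbits converge strongly by Bruck's theorem
\cite{Br}. By Theorem \ref{A}, so do all solutions with $K>3$.
\end{proof}

\begin{lemma}[Azagra and Mudarra \cite{AM}]\label{AM}
Let $Z$ be any subset of $\HH$, and let $\varphi:Z\to\R$ and $p:Z\to\HH$.
Suppose that, for some $\kappa>0$,
\[
\varphi(w)-\varphi(z)-\langle p(z),w-z\rangle\geq\kappa\|p(w)-p(z)\|^2
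\qquad(z,w\in Z).
\]
Then there is a convex function $\Psi:\HH\to\R$ with Lipschitz gradient such
that $\Psi=\varphi$ and $\nabla\Psi=p$ on $Z$.
\end{lemma}

\section{Proof of Theorem \ref{C}}

We begin with a standard bound, valid for every $K\geq3$. Take $a=0$ and
$y=x^*\in\arg\min\Phi$ in \eqref{L}, whose derivation did not use \eqref{hyp}.
Since $2q'\leq1$, the function $L$ is nonincreasing. Thus
$\Phi(x(t))=O(t^{-2})$ and
\[
\|u(t)-x^*\|\leq\sqrt{2L(T)}\leq\|x(T)-x^*\|+q(T)\sqrt{2W(T)}\qquad(t\geq T).
\]
The identity $(t^{K-1}x)'=(K-1)t^{K-2}u$ shows that $x(t)$ is an average of
$x(T)$ and of values of $u$. As $q(T)\leq T/2$, it follows that
\begin{equation}
\sup_{t\geq T}\|x(t)-x^*\|\leq\|x(T)-x^*\|+T\sqrt{W(T)}. \label{bd}
\end{equation}

\begin{proof}[Proof of Theorem \ref{C} (a)]
Let $x$ and $\tilde x$ be the solutions with parameters $(K,x_0,v_0)$ and
$(\tilde K,\tilde x_0,\tilde v_0)$, where $K>3$. Put
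\[
c=\frac{K-3}{4(K-1)},\qquad \tilde c=c\,\frac{\tilde K-1}{K-1}.
\]
For $\tilde K$ close to $K$, the constant $\tilde c$ satisfies \eqref{c} for
the damping $\tilde K/t$. With these choices, Lemma \ref{l1} uses the same
clock $c(t^2-T^2)/(2(K-1))$ for both solutions.

Given $\varepsilon>0$, Lemma \ref{l2} provides $T$ such that
$\frac4c\sqrt{D(x,Y_T,T)}<\varepsilon$. If the parameters are close enough,
continuous dependence on the compact interval $[t_0,T]$ gives
$\|x-\tilde x\|<\varepsilon$ there, and also
$\frac4{\tilde c}\sqrt{D(\tilde x,Y_T,T)}<\varepsilon$. By Lemma \ref{l1},
after time $T$ both solutions remain within $\varepsilon$ of the same curve.
Hence $\sup_{t\geq t_0}\|x(t)-\tilde x(t)\|\leq2\varepsilon$.

The distance between the two weak limits is at most this supremum, and a
uniform limit of strongly convergent curves converges strongly. This gives the
remaining assertions.
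\end{proof}

\begin{proof}[Proof of Theorem \ref{C} (b)]
Take $t_0=1$. By a \emph{dilation} we mean the replacement of a potential
$\Phi$ by $\beta^2\Phi(\cdot/\beta)$, with $\beta>0$. It multiplies solutions
and orbits by $\beta$ and energies by $\beta^2$, and it preserves the
Lipschitz constant of the gradient.

Fix $3<K_1<K_0<K_2$ and let $N=[3,K_1]\cup[K_2,+\infty[$. In the first two
steps we construct a \emph{block}: a convex potential with minimum $0$ at the
origin and $7$-Lipschitz gradient, together with initial data, such that the
solution converges strongly for $K\in N$ but not for $K=K_0$.

\smallskip
\noindent\emph{Step 1: a system in $\R^3$ which detects $K_0$.} Consider
\eqref{eq} for the potential and data
\[
P(\xi)=\tfrac12\big([\xi_1]_+^2+[\xi_2]_+^2+a_2^2\xi_2^2+a_3^2\xi_3^2\big),
\]
\[
\xi(1)=\Big(-\frac1{K_0-1},\,-\ell,\,1\Big),\qquad\xi'(1)=(1,0,0),
\]
where $[r]_+=\max(r,0)$. The constants $\ell>0$ and $a_2,a_3\in\,]0,1]$ are
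chosen below. The three coordinates evolve independently.

For $K\geq K_0$, the first coordinate is
\[
\xi_1(t)=-\frac1{K_0-1}+\frac{1-t^{1-K}}{K-1}<0.
\]
It tends to $0$ if $K=K_0$, and it stays below a fixed negative number if
$K\geq K_2$. For $K\in[3,K_1]$, it reaches $0$ with positive velocity. It then
solves $\xi_1''+\frac Kt\xi_1'+\xi_1=0$, an oscillatory equation of Bessel
type, so it returns to $0$ with negative velocity. Afterwards it moves freely
and decreases to a finite limit. The condition ``$\xi_1(T)<0$ and
$\xi_1'(T)<0$'' is open in $K$ and persists when $T$ increases. By compactness,
a single $T$ works for all $K\in[3,K_1]$. Hence there are $M>0$ and
$b\in\,]0,\frac12[$ such that, for all $K\in N$,
\[
\xi_1\leq M\ \text{ on }[1,T],\qquad\xi_1\leq-3b\ \text{ on }[T,+\infty[.
\]

Since the energy of each coordinate is nonincreasing,
\[
\xi_2\leq a_2\ell,\qquad|\xi_2'|\leq a_2\ell,\qquad\xi_3\leq1,\qquad
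|\xi_3'|\leq a_3.
\]
Moreover $\xi_2$ and $\xi_3$ tend to $0$ for every $K\geq3$, because
$P(\xi(t))=O(t^{-2})$. Choose $\ell=M+2$ and $a_2=b/(\ell T)$. Then
$\xi_2\leq-\ell+b$ on $[1,T]$ and $\xi_2\leq b$ at all times. It follows that
$\xi_1+\xi_2\leq-2b$ on $[1,+\infty[$ when $K\in N$. When $K=K_0$, there is a
time $t_1$ at which $\xi_1+\xi_2>-b/2$. Choose $a_3=b/(2t_1)$, so that
$\xi_3(t_1)\geq1-b/2$.

Let $\lambda(\xi)=\xi_1+\xi_2+\xi_3-1+b$, and denote by $\bar\xi$ the solution
for $K=K_0$. We have shown that
\begin{gather}
\text{for }K\in N,\quad\xi(t)\text{ converges and }\lambda(\xi(t))<0
\text{ for all }t\geq1, \label{off}\\
\lambda(\bar\xi(t_1))>0,\qquad
\lim_{t\to+\infty}\lambda(\bar\xi(t))=b-1<-\tfrac12. \label{on}
\end{gather}

\smallskip
\noindent\emph{Step 2: coupling with a nonconvergent orbit.} Lemma \ref{Hu}
below provides a convex function $B$ on a separable Hilbert space $V$, with
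$1$-Lipschitz gradient and $\min B=B(0)=0$, and an orbit $Y$ of $B$ such that
\[
\omega:=\limsup_{s,\sigma\to+\infty}\|Y(s)-Y(\sigma)\|>0.
\]
Let $c=\frac{K_0-3}{2(K_0-1)}$ and $I=\int_0^{+\infty}B(Y)\,ds>0$. After
shifting $Y$ in time, we may assume that
\begin{equation}
\frac4c\sqrt{2I}<\frac\omega2. \label{small}
\end{equation}
After a dilation, which preserves \eqref{small}, we may also assume that
$e=Y(0)$ is a unit vector. For $\mu,\nu\in[0,1]$ and $\beta>0$, define on
$\R^3\times V$
\[
\Phi(\xi,z)=P(\xi)+\frac\mu2\big[\lambda(\xi)-\langle z,e\rangle\big]_+^2
+B_\nu(z),\qquad B_\nu(z)=\nu\beta^2B(z/\beta).
\]
This function is convex and nonnegative, it vanishes at the origin, and its
gradient is $7$-Lipschitz. We keep the data of Step 1 for $\xi$ and take
$z(1)=z'(1)=0$. If $K\in N$, then by \eqref{off} the solution is $(\xi(t),0)$,
with $\xi$ as in Step 1, and it converges strongly.

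It remains to choose $\mu$, $\beta$ and $\nu$, in this order, so that strong
convergence fails for $K=K_0$. By \eqref{on}, there is $T_1>t_1$ with
$\sup_{t\geq T_1}\lambda(\bar\xi(t))<-\frac12$. By part (a), the point
$(\bar\xi(T_1),\bar\xi'(T_1))$ has an open neighborhood $U$ such that every
solution for the potential $P$ with data in $U$ at time $T_1$ satisfies
$\lambda<-\frac12$ on $[T_1,+\infty[$. Write $W_z=\frac12\|z'\|^2+B_\nu(z)$,
and suppose that the coupled solution satisfies
\begin{equation}
(\xi(T_1),\xi'(T_1))\in U,\qquad\|z(T_1)\|+T_1\sqrt{W_z(T_1)}<\tfrac12.
\label{dec}
\end{equation}
Continue $\xi$ and $z$ from time $T_1$ separately, with the potentials $P$ and
$B_\nu$. Then $\lambda(\xi)<-\frac12$, and $\|z\|<\frac12$ by \eqref{bd}, so
the coupling term vanishes. By uniqueness, this continuation is the coupled
solution on $[T_1,+\infty[$.

First let $\nu=0$, so that $\beta$ plays no role. Condition \eqref{dec} holds
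for $\mu=0$, hence also for some small $\mu>0$, which we fix. We then have
$z=\zeta e$ with
\[
(t^{K_0}\zeta')'=\mu t^{K_0}[\lambda(\xi)-\zeta]_+\geq0.
\]
If the right side vanished on $[1,T_1]$, we would have $\zeta=0$ and
$\xi=\bar\xi$ there, contradicting $\lambda(\bar\xi(t_1))>0$. So
$\zeta'(T_1)>0$. After $T_1$ the motion of $\zeta$ is free. Thus
$t\zeta'(t)\to0$ and $\zeta(t)$ has a finite positive limit. We define $\beta$
to be this limit.

Still with $\nu=0$, we can therefore fix $T_2\geq T_1$ such that
\begin{equation}
\|z(T_2)-\beta e\|^2+q(T_2)^2\big(W_z(T_2)+B_\nu(\beta e)\big)<\beta^2I.
\label{near}
\end{equation}
By continuous dependence on $[1,T_2]$, both \eqref{dec} and \eqref{near}
remain true for some small $\nu>0$, which we fix. Then $z$ solves \eqref{eq}
on $[T_1,+\infty[$ for the potential $B_\nu$. The curve
$Y_\nu(s)=\beta Y(\nu s)$ is the orbit of $B_\nu$ starting at $\beta e$, and
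$\int_0^{+\infty}B_\nu(Y_\nu)\,ds=\beta^2I$. By \eqref{near},
$D(z,Y_\nu,T_2)\leq2\beta^2I$. Lemma \ref{l1} and \eqref{small} now give
\[
\limsup_{t,\tau\to+\infty}\|z(t)-z(\tau)\|
\geq\beta\omega-\frac{8\beta}c\sqrt{2I}>0.
\]
This completes the block.

\smallskip
\noindent\emph{Step 3: summing the blocks.} The set
$O=\,]3,+\infty[\,\setminus S$ is open. For each $K_0\in O$, construct a block
with $]K_1,K_2[\,\subset O$. The values $K\geq3$ for which its solution does
not converge strongly form a subset of $O$ containing $K_0$, and this subset
is open by part (a). Countably many of these subsets cover $O$. We keep the
corresponding blocks and, if $3\notin S$, we add the example of Theorem
\ref{B}. If the resulting family $(\Phi_n)$ is empty, then $S=[3,+\infty[$ and
we take $\Phi=0$.

Otherwise, dilate each member so that its data satisfy
$\|x_n(1)\|+\sqrt{W_n(1)}\leq2^{-n}$. All the $\Phi_n$ have minimum $0$ at the
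origin, and their gradients have a common Lipschitz constant. Hence
$\Phi(x)=\sum_n\Phi_n(x_n)$ is a convex function with Lipschitz gradient on
the Hilbert sum of the spaces, and it is minimal at $0$. Equation \eqref{eq}
splits into its components, and \eqref{bd} gives $\|x_n(t)\|\leq2^{-n}$ for
all $t\geq1$ and $K\geq3$. So $x$ converges strongly if and only if every
$x_n$ does, that is, if and only if $K\in S$.
\end{proof}

The lemma used in Step 2 is a smooth version of Baillon's example. We deduce
it from Hundal's counterexample for alternating projections, by a comparison
in the spirit of \cite{Pa,Gu}.

\begin{lemma}\label{Hu}
There is a convex function $B$ on a separable Hilbert space $V$, with
$1$-Lipschitz gradient and $\min B=B(0)=0$, which has an orbit that does not
converge strongly.
\end{lemma}

\begin{proof}
By \cite{Hun}, there are a closed linear hyperplane $V\subset\ell^2$, a closed
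convex cone $Q\subset\ell^2$ and a point $z_0\in V$ such that the alternating
projections $z_{k+1}=\Pi_V\Pi_Qz_k$ do not converge in norm. Let $B$ be the
restriction of $\frac12\operatorname{dist}(\cdot,Q)^2$ to $V$. Its gradient
$z-\Pi_V\Pi_Qz$ is $1$-Lipschitz, and $z_{k+1}=z_k-p_k$ with
$p_k=\nabla B(z_k)$. Since $B(z_{k+1})\leq B(z_k)-\frac12\|p_k\|^2$, the
series $\sum\|p_k\|^2$ converges.

Set $z(s)=z_k-(s-k)p_k$ on $[k,k+1]$, and let $Y$ solve $Y'=-\nabla B(Y)$ on
$[n,+\infty[$ with $Y(n)=z_n$. On $]k,k+1[$, $k\geq n$, the cocoercivity of
$\nabla B$ gives
\begin{align*}
\big(\tfrac12\|z-Y\|^2\big)'
&=-\langle p_k-\nabla B(Y),\,z_k-Y-(s-k)p_k\rangle\\
&\leq-\|p_k-\nabla B(Y)\|^2+\|p_k-\nabla B(Y)\|\,\|p_k\|
\leq\tfrac14\|p_k\|^2.
\end{align*}
Thus $\sup_{s\geq n}\|z(s)-Y(s)\|^2\leq\frac12\sum_{k\geq n}\|p_k\|^2$, which
tends to $0$ as $n\to+\infty$. If all orbits converged strongly, $(z_k)$ would
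be a Cauchy sequence, a contradiction.
\end{proof}

\noindent\textbf{Conclusion:} For $K>3$, and more generally under \eqref{hyp},
the strong convergence of all solutions of \eqref{eq} is a property of the
potential alone. Every criterion for it and every smooth counterexample to it
carries over from the gradient flow. For an individual solution, the only
restriction on the set of favorable constants is that its trace on
$]3,+\infty[$ be relatively closed. We leave two questions open. Theorem
\ref{B} disproves one half of the equivalence at $K=3$, and we do not know
whether the other half survives, that is, whether the strong convergence of
all solutions with $K=3$ forces that of all orbits. We also do not know
whether one can always take $\varepsilon=0$ in \eqref{sh}.

\begin{thebibliography}{99}

\bibitem{ABN} Attouch H, Bo\c t RI, Nguyen DK. Fast convex optimization via
time scale and averaging of the steepest descent. arXiv:2208.08260.

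\bibitem{AC} Attouch H, Cabot A. Asymptotic stabilization of inertial gradient
dynamics with time-dependent viscosity. J Differ Equations 2017; 263:
5412-5458.

\bibitem{ACPR} Attouch H, Chbani Z, Peypouquet J, Redont P. Fast convergence
of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math
Program 2018; 168: 123-175.

\bibitem{AM} Azagra D, Mudarra C. An extension theorem for convex functions of
class $C^{1,1}$ on Hilbert spaces. J Math Anal Appl 2017; 446: 1167-1182.

\bibitem{Ba} Baillon JB. Un exemple concernant le comportement asymptotique de
la solution du probl\`eme $du/dt+\partial\varphi(u)\ni0$. J Funct Anal 1978;
28: 369-376.

\bibitem{BFN} Bo\c t RI, Fadili J, Nguyen DK. The iterates of Nesterov's
accelerated algorithm converge in the critical regimes. arXiv:2510.22715.

\bibitem{Br} Bruck RE. Asymptotic convergence of nonlinear contraction
semigroups in Hilbert space. J Funct Anal 1975; 18: 15-26.

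\bibitem{Gu} G\"uler O. On the convergence of the proximal point algorithm for
convex minimization. SIAM J Control Optim 1991; 29: 403-419.

\bibitem{Hun} Hundal HS. An alternating projection that does not converge in
norm. Nonlinear Anal 2004; 57: 35-61.

\bibitem{JR} Jang U, Ryu EK. Point convergence of Nesterov's accelerated
gradient method: an AI-assisted proof. arXiv:2510.23513.

\bibitem{May} May R. Asymptotic for a second-order evolution equation with
convex potential and vanishing damping term. Turk J Math 2017; 41: 681-685.
arXiv:1509.05598.

\bibitem{MK} Miyadera I, Kobayasi K. On the asymptotic behaviour of
almost-orbits of nonlinear contraction semigroups in Banach spaces. Nonlinear
Anal 1982; 6: 349-365.

\bibitem{Mo} Morteza P. Nonconvergent Nesterov trajectories for smooth convex
objectives. arXiv:2612.36924.

\bibitem{Pa} Passty GB. Preservation of the asymptotic behavior of a nonlinear
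contraction semigroup by backward differencing. Houston J Math 1981; 7:
103-110.

\bibitem{SBC} Su W, Boyd S, Cand\`es EJ. A differential equation for modeling
Nesterov's accelerated gradient method: theory and insights. J Mach Learn Res
2016; 17(153): 1-43.

\end{thebibliography}
\end{document}
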